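\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{numbers,sort&compress}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newenvironment{Proof}{\par\noindent\textbf{Proof. }}{\hfill$\square$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Maximum Principles without Mass Lumping: Sharp Order Thresholds for Finite Elements on Uniform Meshes in Time-space Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard Galerkin finite element (FE) method is known to violate the maximum principle for heat and subdiffusion equations. We show that this changes when the Laplacian is replaced by an integral fractional Laplacian $(-\Delta)^\mu$ of low order. We use (multi)linear elements on uniform meshes of boxes, with the consistent mass matrix. Firstly, in one dimension the semidiscrete scheme satisfies the maximum principle on all such meshes if and only if $\mu\le\beta_1=0.456\ldots$, where $\beta_1$ solves an explicit equation. For sums of orders, including fractional advection diffusion, the criterion is a single linear inequality. Secondly, in two dimensions there is a sharp threshold $\beta_2\in(0,3/8)$, the zero of an explicit integral. Thirdly, in three or more dimensions the principle fails for every order on all sufficiently fine meshes. Finally, the positive results are transferred to a time-space FE scheme under a condition on the time step and the temporal orders.
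\end{abstract}

\begin{keyword}
Fractional advection diffusion equations, finite element, consistent mass matrix, discrete maximum principle, M-matrix
\MSC[2020] 35R11\sep 35B50\sep 65M60
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fractional differential equations describe anomalous transport of concentrations and probability densities \cite{MK}. Their solutions obey maximum principles \cite{JL}, and one would like numerical solutions to do the same. In this paper we study this question for the problem
\begin{align}\label{pde}
&\sum_{i=0}^s a_i\,{}_0^CD_t^{\alpha_i}u+\mathcal{L}u=0,\quad x\in\Omega,~t>0,\qquad \mathcal{L}=\sum_{r}K_r(-\Delta)^{\mu_r},\\
\label{bc}&u=0~\text{ outside }\Omega,\qquad u(x,0)=\psi_0(x).
\end{align}
Here $\Omega\subset\mathbb{R}^d$ is a box, the Caputo derivatives have orders $0<\alpha_s<\cdots<\alpha_0<1$, $a_0>0$ and $a_i\ge0$. The sum defining $\mathcal{L}$ is finite, $K_r>0$, $0<\mu_r<1$, and
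\[
(-\Delta)^\mu u(x)=C_{d,\mu}\,\mathrm{p.v.}\int_{\mathbb{R}^d}\frac{u(x)-u(x+z)}{|z|^{d+2\mu}}dz
\]
has symbol $|\xi|^{2\mu}$. For $d=1$ and two orders $\beta<1/2<\gamma$, this is the multi-term time fractional advection diffusion equation of Yue et al. \cite{Y}.

Those authors proved that the linear finite element (FE) stiffness matrix of order $\beta$ is an M-matrix exactly when $\beta\ge\beta_0\approx0.237$, where $3^{3-2\beta_0}-2^{5-2\beta_0}+7=0$. To make their coefficient matrix an M-matrix they also bound the time step from below. This suggests that low orders and small time steps are harmful. The evolution, however, is governed by
\[
H=M_h^{-1}A_h,
\]
where $M_h$ and $A_h$ are the mass and stiffness matrices. We therefore ask: \emph{for which orders is $H$ an M-matrix?}

For the Laplacian the answer is negative. Thom\'ee and Wahlbin showed that the semidiscrete standard Galerkin method has no maximum principle \cite{TW}, while Fujii had obtained one by mass lumping \cite{F}. Chatzipantelidis et al. complemented these results for semidiscrete and fully discrete schemes \cite{CHT}. Jin et al. extended the negative result to multi-term subdiffusion \cite{JLTZ}; their proof uses the sparsity of $A_h$. For nonlocal operators, Liu et al. studied the diagonal dominance of $A_h$ and used it to design maximum principle preserving schemes \cite{LSWY}. Harizanov et al. gave numerical evidence against positivity with consistent mass for spectral fractional elliptic problems \cite{HLMMP}. Bonito et al. obtained a maximum principle for the spectral fractional Laplacian with a lumped mass matrix \cite{BGN}. The closest precedent for our findings concerns finite differences: Huang and Oberman observed that the weights derived from sinc interpolation on the line lose their sign when $\mu>1/2$ \cite{HO}. We know of no earlier maximum principle, valid for all times, for the standard Galerkin method applied to \eqref{pde}--\eqref{bc}.

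Our aim is to answer the question on uniform tensor meshes. For a single order $\mu$, the maximum principle holds on all of these meshes exactly when
\[
d=1,~\mu\le\beta_1=0.456\ldots,\qquad\text{or}\qquad d=2,~\mu\le\beta_2,
\]
where $\beta_2\in(0,3/8)$ is the zero of the integral \eqref{D}. In particular, for $d=1$ and $\mu<\beta_0$ the consistent mass matrix gives a maximum principle and lumping destroys it. Section 2 represents $H$ through a cone of cubic splines. Section 3 derives the thresholds, including the one for sums of orders when $d=1$, and treats the fully discrete scheme of \cite{Y}. Section 4 gives examples and section 5 concludes.

Throughout, matrix and vector inequalities are entrywise, $\mathbf{1}=(1,\cdots,1)^T$ and $x_+=\max\{x,0\}$. A function on $(0,\infty)$ has \emph{pattern} $(+,-)$ or $(-,+,-)$ if its nonzero values take these signs in this order.

\section{FE scheme and its spline representation}

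This section recalls two standard tools and then describes the structure of $H$ that is common to all orders and dimensions.

\subsection{Reminder on maximum principles and sign changes}

Let $\Omega$ consist of $N_1\times\cdots\times N_d$ cubes of side $h$, with $N_l\ge2$. We use continuous piecewise multilinear functions vanishing outside $\Omega$, with nodal basis $\phi_i$. The nodal values of the semidiscrete Galerkin solution satisfy
\begin{equation}\label{semi}
\sum_{i=0}^s a_i\,{}_0^CD_t^{\alpha_i}U+HU=0.
\end{equation}

\begin{Definition}
The matrix $H$ is of Markov type if $H_{ij}\le0$ for $i\ne j$ and $H\mathbf{1}\ge0$. The scheme satisfies the discrete maximum principle (DMP) if, for all initial data, nodes and times,
\[
\min\{0,\min_jU_j(0)\}\le U_i(t)\le\max\{0,\max_jU_j(0)\}.
\]
\end{Definition}

Since $H$ is diagonalizable with positive eigenvalues, it is a nonsingular M-matrix whenever it is of Markov type. The next lemma follows the arguments of \cite{JLTZ}, sections 2 and 3.

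\begin{Lemma}\label{time}
If $H$ is of Markov type, then \eqref{semi} satisfies the DMP. If $H$ has a positive off-diagonal entry, then some nonnegative initial vector produces a negative nodal value at all small $t>0$.
\end{Lemma}

\begin{Proof}
Suppose that $m=U_i(t_0)$ is the minimum over all nodes and $0\le t\le T$, and that it violates the lower bound. Then $t_0>0$, and integration by parts gives
\[
\Gamma(1-\alpha)\,{}_0^CD_t^\alpha U_i(t_0)=-\frac{U_i(0)-m}{t_0^{\alpha}}-\alpha\int_0^{t_0}\frac{U_i(t)-m}{(t_0-t)^{1+\alpha}}dt<0.
\]
Also $(HU(t_0))_i\le m(H\mathbf{1})_i\le0$, which contradicts \eqref{semi}. The upper bound follows from $-U$. Finally, by \cite{JLTZ}, Lemma 2.3, the solution matrix is $I-t^{\alpha_0}H/(a_0\Gamma(1+\alpha_0))+o(t^{\alpha_0})$ as $t\to0$.
\end{Proof}

For a piecewise polynomial $g$ with compact support in $[0,\infty)$, put
\[
g^*(u)=\int_0^\infty g(y)e^{-uy^2}dy.
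\]

\begin{Lemma}\label{sign}
Let $g$ be such a function.
\begin{enumerate}
\item If $\int_0^Yg\ge0$ for all $Y>0$, then $\int_0^\infty gW\ge0$ for every nonincreasing $W\ge0$ with $gW$ integrable. The hypothesis holds if $g$ has pattern $(+,-)$ and $\int_0^\infty g\ge0$.
\item If $g$ has pattern $(-,+,-)$ and $\int_0^\infty g>0$, then $g^*$ has exactly one positive zero and has pattern $(+,-)$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
For part 1, write $W$ as a superposition of indicators of intervals $(0,Y)$. For part 2, Descartes' rule for Laplace transforms \cite{K} bounds the number of real zeros of $g^*$ by the number of sign changes of $g$, which is two. Moreover $g^*(0)>0$, and $g^*(u)<0$ for large $|u|$.
\end{Proof}

\subsection{Derivation and characterizations of the discrete operator}

Let $B(y)=[(2-|y|)_+^3-4(1-|y|)_+^3]/6$ be the cubic B-spline. It is the autocorrelation of the hat function, it is log-concave, and its integer translates sum to 1. Put $B_k(y)=[B(y-k)+B(y+k)]/2$. For an interval of $N$ cells, let $S$ be the matrix of order $N-1$ with ones on the two minor diagonals and zeros elsewhere. Define
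\[
M=(B_{i-j}(0))_{i,j}=\frac{4I+S}{6},\qquad Q^{N}(y)=M^{-1}(B_{i-j}(y))_{i,j}.
\]
We have $(\phi_j(\cdot+hy),\phi_i)_{L^2}=h^d\prod_lB(i_l-j_l+y_l)$, and the kernel of $\mathcal{L}$ is even in each variable. Hence
\begin{equation}\label{rep}
H=\int_{\mathbb{R}^d}\big[I-Q^{N_1}(y_1)\otimes\cdots\otimes Q^{N_d}(y_d)\big]J(y)dy,\quad
J(y)=\sum_r\frac{K_rC_{d,\mu_r}h^{-2\mu_r}}{|y|^{d+2\mu_r}}.
\end{equation}

The entries of $M^{-1}$ alternate in sign. We remove the alternation by one step of odd-even reduction \cite{H}:
\[
M^{-1}=6R^{-1}(4I-S),\qquad R=16I-S^2,\qquad R^{-1}=\sum_{k\ge0}16^{-k-1}S^{2k}\ge0.
\]
This leads to the spline
\begin{align*}
\lambda(y)&=6[4B(y)-B(y-1)-B(y+1)]\\
&=-(3-|y|)_+^3+8(2-|y|)_+^3-23(1-|y|)_+^3,
\end{align*}
whose values at $0,1,2$ are $14,0,-1$. Set
\[
\lambda_k(y)=\frac{\lambda(y-k)+\lambda(y+k)}2,\qquad \Psi=\lambda_0+14\lambda_2,\qquad \Theta=\lambda_1+24\lambda_3.
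\]
Writing $Q=Q^N$, we obtain
\begin{equation}\label{RQ}
\begin{aligned}
(RQ)_{ij}&=\lambda_{|i-j|}+6\delta_{i,1}B_j+6\delta_{i,N-1}B_{N-j},\\
R_{ij}&=(14+\delta_{i,1}+\delta_{i,N-1})\delta_{ij}-\delta_{|i-j|,2}.
\end{aligned}
\end{equation}
The following facts on $y\ge0$ are read off from the formula for $\lambda$.
\begin{itemize}
\item $\lambda=14-30y^2+16y^3$ decreases to 0 on $[0,1]$, with integral 8. It is negative on $(1,3)$, with integral $-2$.
\item $2\lambda_1=36y^2-23y^3$ on $[0,1]$. It is positive on $(0,2)$, and negative on $(2,4)$ with integral $-2$. For $k\ge3$, $2\lambda_k=\lambda(y-k)$.
\item $\Psi=-72y^2(1-y)$ on $[0,1]$, and $\Psi(1+v)=72v+144v^2-119v^3$ for $0\le v\le1$. It is positive on $(1,3)$ and negative on $(3,5)$, with $\int_2^3\Psi=223/4$ and $\int_3^5\Psi=-14$.
\end{itemize}
Furthermore,
\begin{equation}\label{mom}
\int_0^\infty\lambda_k=6,\qquad\int_0^\infty y^2\lambda_k=6k^2-4,\qquad \lambda_0+2\sum_{k\ge1}\lambda_k=12.
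\end{equation}

\begin{Definition}
The cone $\mathcal{C}$ consists of the sums $\sum_{k\ge0}c_k\lambda_k$ with bounded $c_k\ge0$, $c_2=14c_0$ and $c_3\le24c_1$. Equivalently, it consists of the combinations, with bounded nonnegative coefficients, of $\Psi$ and the members of
\[
\mathcal{G}=\{\lambda_1,\Theta,\lambda_4,\lambda_5,\cdots\}.
\]
\end{Definition}

The absolute values of these generators have sum $\mathcal{O}(\min\{y^2,1\})$. This justifies the termwise integrations below.

\begin{Lemma}\label{nodal}
Let $g$ be an even combination of integer translates of $B$ with bounded coefficients. If $g(0)=0$ and $g(k)\ge0$ for all integers $k$, then $g\in\mathcal{C}$.
\end{Lemma}

\begin{Proof}
The stencil $(-1,4,-1)$ is invertible on bounded sequences, so $g=\sum_{k\in\mathbb{Z}}z_k\lambda(\cdot-k)$ with $z$ even and bounded. From $14z_k=g(k)+z_{k-2}+z_{k+2}$ we get $14\inf z\ge2\inf z$, hence $z\ge0$. The cases $k=0,1$ give $z_2=7z_0$ and $z_3\le13z_1$. Now take $c_0=z_0$ and $c_k=2z_k$.
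\end{Proof}

The next theorem accounts for all effects of the mass matrix and of the boundary.

\begin{Theorem}\label{cone}
For every $N\ge2$, the following functions belong to $\mathcal{C}$:
\[
Q_{ij}~~(i\ne j),\qquad Q_{ii}-\frac{\lambda_0}{14},\qquad 1-\sum_jQ_{ij}.
\]
\end{Theorem}

\begin{Proof}
Since $R^{-1}\ge0$, the first two claims follow if every entry of
\[
R\Big(Q-\frac{\lambda_0}{14}I-\frac{\lambda_1}{24}S\Big)
\]
lies in $\mathcal{C}$. The matrix $RS=16S-S^3$ has entries at most 16 for $|i-j|=1$, entries $-1$ for $|i-j|=3$, and zeros elsewhere. By \eqref{RQ}, the diagonal entries in question are nonnegative multiples of $6B_1-\lambda_0/14$, which lies in $\mathcal{C}$ by Lemma \ref{nodal}. For $|i-j|=1,2,3$ and $|i-j|=k\ge4$, the entries are respectively
\[
\Big(1-\frac{(RS)_{ij}}{24}\Big)\lambda_1,\qquad\frac{\Psi}{14},\qquad\frac{\Theta}{24},\qquad\lambda_k,
\]
plus possibly a term $6B_m$ with $m\ge2$. Lemma \ref{nodal} covers that term as well.

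For the last claim put $r_i=\sum_{k\ge i}(B_k-B_k(0))$ and $r=(r_1,\cdots,r_{N-1})^T$. Then $r_i\in\mathcal{C}$ for $i\ge2$. The partition of unity gives $B_0-B_0(0)=-2r_1$ and
\[
[M(\mathbf{1}-Q\mathbf{1})]_i=r_i+r_{N-i}.
\]
By reflection it suffices to treat $M^{-1}r$. With $e_1$ the first unit vector, it is therefore enough to check the components of
\[
R\Big(M^{-1}r-\frac{\lambda_1}{24}e_1\Big)=6(4I-S)r-\frac{\lambda_1}{24}Re_1.
\]
The last component contains an extra term $6r_N\in\mathcal{C}$. Apart from it, the components are
\begin{align*}
i=1:&\quad 6(4r_1-r_2)-\frac{R_{11}}{24}\lambda_1=10r_2+4B_2+\frac{16-R_{11}}{24}\lambda_1,\\
i=2:&\quad 1+\sum_{k\ge2}\lambda_k=\frac1{12}\lambda_0+\frac16\lambda_1+\frac76\sum_{k\ge2}\lambda_k,\\
i=3:&\quad \frac{\Theta}{24}+\sum_{k\ge4}\lambda_k,\qquad\qquad i\ge4:\quad\sum_{k\ge i}\lambda_k.
\end{align*}
The first line uses $\lambda_1=6(6r_1-4r_2-B_2)$ and the second uses \eqref{mom}. All of them lie in $\mathcal{C}$.
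\end{Proof}

We call a kernel $W>0$ on $(0,\infty)$ \emph{admissible} if $W$ is nonincreasing, $y^3W$ is nondecreasing and $\int_0^1y^2W<\infty$. For such kernels only the generator $\Psi$ can have a negative integral.

\begin{Lemma}\label{adm}
If $W$ is admissible, then $\int_0^\infty gW\ge0$ for every $g\in\mathcal{G}$.
\end{Lemma}

\begin{Proof}
The case $g=\lambda_1$ follows from Lemma \ref{sign}. For the others we use a comparison. Let $k\ge3$, let $w>0$ be convex on $[k-1,k+1]$, and suppose that $W/w$ is nondecreasing. Scale $W$ so that $W(k-1)=w(k-1)$. The function $\lambda(y-k)$ has integral 16 on $[k-1,k+1]$ and $-2$ on $[k+1,k+3]$. The monotonicity of $W$ and Jensen's inequality give
\begin{equation}\label{right}
\int_{k-1}^\infty\lambda(y-k)W\,dy\ge\frac78\int_{k-1}^{k+1}\lambda(y-k)W\,dy\ge14w(k).
\end{equation}
As $W\le w$ on $(0,k-1)$, it follows that
\begin{equation}\label{comp}
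\int_0^\infty2\lambda_kW\ge14w(k)-\int_1^3|\lambda(z)|w(k-z)dz.
\end{equation}
Take $w=y^{-3}$. For $k\ge4$ the right side is positive, because
\[
\int_1^3\frac{|\lambda(z)|}{(1-z/k)^3}dz\le\int_1^3\frac{|\lambda(z)|}{(1-z/4)^3}dz=64(45\ln3-48\ln2-16)<11.
\]

For $g=\Theta$, scale so that $W(2)=1/8$. On $[0,1]$, $2\Theta=36y^2-47y^3$ has pattern $(+,-)$ and integral $1/4$, so $\int_0^1\Theta W\ge0$. For $0\le v\le1$ we have $2\Theta(2-v)=-v(276-450v+185v^2)\le0$. Therefore
\[
\int_1^22\Theta W\ge\int_1^22\Theta y^{-3}dy=446-660\ln2>-11.5.
\]
Finally, \eqref{right} gives $\int_2^\infty2\Theta W\ge-2W(2)+24\cdot14/27>12$.
\end{Proof}

It remains to examine $\Psi$. Put
\[
P(p)=-7\cdot5^p+56\cdot4^p-162\cdot3^p+232\cdot2^p-191,\qquad Z(q)=\int_1^5\Psi y^{-q}dy.
\]
For $q<3$, four integrations by parts give
\begin{equation}\label{X}
X(q):=\int_0^\infty\Psi y^{-q}dy=\frac{6P(4-q)}{(1-q)(2-q)(3-q)(4-q)}=Z(q)-\frac{72}{(3-q)(4-q)},
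\end{equation}
with removable singularities at $q=1,2$. In particular $Z(2)=30.20\ldots$ and $Z(11/4)=20.1\ldots$.

\begin{Lemma}\label{root}
The function $Z$ decreases on $[0,\infty)$. The equation $P(3-2\beta)=0$ has exactly one root $\beta_1$ in $(0,1/2)$, and $0.456<\beta_1<0.4565$. For $0<\mu<1$, $X(1+2\mu)$ has the sign of $\beta_1-\mu$.
\end{Lemma}

\begin{Proof}
We have $-Z'(q)\ge3^{-q}(\frac{223}4\ln2-14\ln5)>0$. Thus $X$ strictly decreases on $[1,3)$. The values $P(2.088)\approx-7.4\times10^{-4}$ and $P(2.087)\approx1.1\times10^{-3}$ give $X(1.912)>0>X(1.913)$.
\end{Proof}

\section{Sharp thresholds for the maximum principle}

We now combine \eqref{rep} with Theorem \ref{cone}, one dimension at a time.

\subsection{One dimension}

Define
\[
\Phi(\mu)=\frac{P(3-2\mu)}{2\cos(\mu\pi)\Gamma(4-2\mu)}=-\frac{C_{1,\mu}}6X(1+2\mu),\qquad \Phi_h=\sum_rK_rh^{-2\mu_r}\Phi(\mu_r),
\]
with $\Phi(1/2)$ given by continuity. For $k\ge2$ let $b_k=\int B(y-k)J(y)dy$. These numbers are positive and decreasing, and $-hb_k$ is the entry on the $k$-th off-diagonal of $A_h$.

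\begin{Theorem}\label{one}
Let $d=1$, and let the uniform mesh have $N$ cells.
\begin{enumerate}
\item If $\Phi_h\le0$, then $H$ is of Markov type and the DMP holds for every $N\ge2$.
\item If $\Phi_h>0$ and $N\in\{6,8\}$, or if $\Phi_h>b_4/84$ and $N\ge9$, then $H$ has a positive off-diagonal entry and the DMP fails.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Write $\ell(g)=2\int_0^\infty(g(0)-g)J$, so that $H=\ell(Q)$ and $\ell(\Psi)=12\Phi_h$. The kernel $J$ is admissible. If $\Phi_h\le0$, Lemma \ref{adm} gives $\ell\le0$ on $\mathcal{C}$. Part 1 then follows from Theorem \ref{cone} and Lemma \ref{time}.

For part 2 put $v_i=H_{i4}$, with $v_i=0$ for $i\ge N$. Rows 2 and 4 of \eqref{RQ} give
\[
14v_2-v_4=\ell(\lambda_2),\qquad 14v_4-v_2-v_6=\ell(\lambda_0).
\]
Hence $12\Phi_h=195v_2-v_6$, which settles $N=6$. For $N\ge8$, row 6 reads $14v_6-v_4-v_8=\ell(\lambda_2)$. Thus
\[
v_6=v_2+\frac{v_8}{14},\qquad 12\Phi_h=194v_2-\frac{v_8}{14},
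\]
which settles $N=8$. Let $N\ge9$ and suppose that all off-diagonal entries are nonpositive. Let $m$ be the maximum of $|v_i|$ over even $i\ge8$. In these rows $(Rv)_i\ge-24b_4$. Evaluating at a maximizing index yields $14m\le24b_4+2m+|v_2|$. Consequently
\[
12\Phi_h\le-194|v_2|+\frac{24b_4+|v_2|}{168}\le\frac{b_4}7,
\]
contrary to the hypothesis.
\end{Proof}

\begin{Corollary}\label{single}
Let $d=1$ and $\mathcal{L}=K(-\Delta)^\mu$. The DMP holds on all uniform meshes if and only if $\mu\le\beta_1$. If $\mu\ge0.457$, it fails for every $N\ge8$.
\end{Corollary}

\begin{Proof}
The first claim follows from Lemma \ref{root}. Since $b_4\le J(2)$, the second needs only $-X(q)>2^{-q}/14$ for $1.914\le q<3$. By \eqref{X}, $-X'(q)\ge72[(3-q)^{-2}-(4-q)^{-2}]>43$ for $q\ge1.9$. As $X(1.913)<0$, we obtain $-X(q)>0.043>2^{-q}/14$.
\end{Proof}

For the equation of \cite{Y}, Theorem \ref{one} and Lemma \ref{root} give a condition on the mesh P\'eclet number.

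\begin{Corollary}\label{peclet}
Let $d=1$ and $\mathcal{L}=K_1(-\Delta)^\beta+K_2(-\Delta)^\gamma$ with $\beta<1/2<\gamma$. For a given $h$, the DMP holds for all $N$ if and only if
\begin{equation}\label{Pe}
\beta<\beta_1\qquad\text{and}\qquad\frac{K_1h^{2(\gamma-\beta)}}{K_2}\ge\frac{\Phi(\gamma)}{|\Phi(\beta)|}.
\end{equation}
\end{Corollary}

\begin{Remark}
Condition \eqref{Pe} bounds the P\'eclet number from below, whereas the Class 2 condition of \cite{Y} bounds it from above. With fixed coefficients, \eqref{Pe} is lost as $h\to0$.
\end{Remark}

\begin{Remark}
For a single order and $d=1$, lumping replaces $H$ by $A_h/h$. This matrix has positive minor diagonals when $\mu<\beta_0$ and $N\ge3$, so lumping then destroys the DMP. Moreover $\beta_0<\beta_1$, so for every $\mu\in(0,1)$ at least one of $A_h$ and $H$ is an M-matrix. Hence $A_h^{-1}M_h\ge0$ for every order.
\end{Remark}

\subsection{Two dimensions}

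Let $d=2$ and $\mathcal{L}=K(-\Delta)^\mu$. Introduce the symmetric form
\[
\langle f,g\rangle=\int_0^\infty\!\!\int_0^\infty\frac{f(y)g(z)}{(y^2+z^2)^{1+\mu}}dzdy.
\]
For our compactly supported splines, provided that one factor vanishes at 0, we have
\begin{equation}\label{gauss}
\langle f,g\rangle=\frac1{\Gamma(1+\mu)}\int_0^\infty f^*(u)g^*(u)u^\mu du.
\end{equation}
The threshold is determined by
\begin{equation}\label{D}
D(\mu)=2\langle\Psi,\lambda_0\rangle=\int_0^5\!\!\int_{-3}^3\frac{\Psi(y)\lambda(z)}{(y^2+z^2)^{1+\mu}}dzdy,\qquad0\le\mu<1.
\end{equation}
By Lemma \ref{sign} and \eqref{mom}, $\Psi^*$ has pattern $(+,-)$. We denote its positive zero by $u_0$.

\begin{Lemma}\label{root2}
There is $\beta_2\in(0,3/8)$ such that $D(\mu)$ has the sign of $\beta_2-\mu$.
\end{Lemma}

\begin{Proof}
Since $\int_0^{1/2}\lambda=6$, the shape of $\lambda$ gives $\min\{12Y,6\}\le\int_0^Y\lambda\le\min\{14Y,8\}$. By Lemma \ref{sign},
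\begin{equation}\label{box}
12-u\le12\int_{-1/2}^{1/2}e^{-uz^2}dz\le2\lambda_0^*(u)\le14\int_{-4/7}^{4/7}e^{-uz^2}dz\le16.
\end{equation}
In particular $\lambda_0^*>0$. So $\Gamma(1+\mu)u_0^{-\mu}D(\mu)$ is continuous and strictly decreasing, by \eqref{gauss}. It suffices to show $D(0)>0>D(3/8)$.

Split $\Psi$ at $y=1$. The transform of the inner part is negative, and that of the outer part is nonnegative by Lemma \ref{sign}. We may therefore use \eqref{box} on each part separately. At $\mu=0$ this gives
\[
D(0)\ge12Z(2)-Z(4)-2016\int_0^1y(1-y)\arctan\frac4{7y}\,dy.
\]
The elementary integral equals $0.148\ldots$, and $Z(4)\le Z(11/4)$. Thus $D(0)>362-21-303>0$. At $\mu=3/8$ we also use $(y^2+z^2)^{-11/8}\ge y^{1/4}(y^2+z^2)^{-3/2}$ and find
\[
D(3/8)\le16Z(11/4)-864\int_0^1\frac{y^{1/4}(1-y)}{\sqrt{y^2+1/4}}dy.
\]
The weight $y^{1/4}(1-y)$ has mass $16/45$, and the mean of $y^2$ under it is $45/221<1/4$. By Jensen's inequality the integral is at least $16\sqrt2/45$. Hence $D(3/8)<324-434<0$.
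\end{Proof}

\begin{Theorem}\label{two}
Let $d=2$ and $\mathcal{L}=K(-\Delta)^\mu$. If $\mu\le\beta_2$, then $H$ is of Markov type and the DMP holds on every uniform mesh of $N_1\times N_2$ squares. If $\mu>\beta_2$, the DMP fails on the $6\times4$ mesh.
\end{Theorem}

\begin{Proof}
From \eqref{RQ} we get $Q^6_{24}=\Psi/195$ and $Q^4_{22}=\lambda_0/14$. So on the $6\times4$ mesh one off-diagonal entry of $H$ is a positive multiple of $-D(\mu)$. This proves the second claim.

Now let $\mu\le\beta_2$, so that $\mu<3/8$. We shall prove
\begin{equation}\label{acute}
\langle f,g\rangle\ge0\qquad\text{for }f\in\mathcal{C},~g\in\mathcal{C}':=\mathcal{C}+[0,\infty)\lambda_0.
\end{equation}
By \eqref{rep} and Theorem \ref{cone}, this gives the sign of the off-diagonal entries. If $\sigma_1,\sigma_2$ are row sums of $Q^{N_1},Q^{N_2}$, the corresponding row sum of $H$ is a positive multiple of $\langle1-\sigma_1,1\rangle+\langle\sigma_1,1-\sigma_2\rangle$. This is nonnegative by \eqref{acute}, since $\sigma_1\in\mathcal{C}'$ and, by Lemma \ref{nodal}, $1\in\mathcal{C}'$.

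It suffices to check \eqref{acute} on generators, and $\langle f,f\rangle\ge0$ is clear from \eqref{gauss}. For a bounded continuous $G\ge0$, not identically zero, put
\[
W_G(y)=\int_0^\infty G(u)e^{-uy^2}u^\mu du.
\]
If $u^{-1/8}G$ is nonincreasing, the substitution $u=v/y^2$ shows that $y^{2\mu+9/4}W_G$ is nondecreasing. Since $2\mu+9/4\le3$, $W_G$ is then admissible. Lemma \ref{adm} yields
\begin{equation}\label{WG}
\int_0^\infty G(u)g^*(u)u^\mu du\ge0\qquad\text{for }g\in\mathcal{G}.
\end{equation}

\emph{Step 1: $\lambda_0$ and $\lambda_1$ against $\mathcal{G}$.} Both $\lambda_1$ and $y^2\lambda_1$ have pattern $(+,-)$ and positive integral. So $\lambda_1^*$ is positive and nonincreasing, and \eqref{WG} applies with $G=\lambda_1^*$. Next,
\[
-u^{9/8}(u^{-1/8}\lambda_0^*)'=\int_0^\infty\lambda(y)\chi(uy^2)dy,\qquad\chi(v)=(v+1/8)e^{-v}.
\]
The function $\chi$ is unimodal, with $\chi(0)=1/8$ and maximum $e^{-7/8}<1/2$. Hence $\sup_{v\ge u}\chi\le4\inf_{v\le u}\chi$. The positive and negative parts of $\lambda$ have masses 8 and 2, so the integral is nonnegative. Thus \eqref{WG} also applies with $G=\lambda_0^*$.

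\emph{Step 2: the other pairs containing $\lambda_k$, $k\ge4$.} For $k\ge2$,
\[
\lambda_k^*(u)=3\int_0^\infty B(y-k)e^{-uy^2}\big[4-2e^{-u}\cosh(2uy)\big]dy.
\]
The bracket decreases in $y$. By log-concavity, $B(y-k-1)/B(y-k)$ is nondecreasing in $y$, so the weighted mean of the bracket decreases in $k$. Together with $\lambda_0^*>0$, this gives
\begin{equation}\label{order}
\Psi^*(u)\le0~\Rightarrow~\lambda_2^*(u)\le0~\Rightarrow~\lambda_3^*(u)\le0~\Rightarrow~\lambda_4^*(u)\le0~\Rightarrow\cdots.
\end{equation}
Let $k\ge4$ and $f\in\{\Psi,\lambda_3,\cdots,\lambda_k\}$. Apply Lemma \ref{sign} to $f$ and to $y^2f$, using \eqref{mom}. It shows that $f^*$ first decreases and then increases to 0. Thus $G=(f^*)_+$ is nonincreasing. By \eqref{order}, $f^*\lambda_k^*\ge G\lambda_k^*$, and \eqref{WG} gives $\langle f,\lambda_k\rangle\ge0$. With Step 1 we also get $\langle\Theta,\lambda_k\rangle\ge0$.

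\emph{Step 3: $\Psi$ against $\lambda_0$ and $\lambda_1$.} Lemma \ref{root2} gives $\langle\Psi,\lambda_0\rangle\ge0$. Put $\theta=\lambda_1^*(u_0)/\lambda_0^*(u_0)>0$. The Fourier transform of $\lambda$ is nonnegative, so its convolution with a Gaussian has a strict maximum at 0. Therefore $\theta<1$.

The function $g=\lambda_1-\theta\lambda_0$ increases from $-14\theta$ to $13/2$ on $[0,1]$, is positive on $[1,2]$ and is negative on $[3,4)$. On $[2,3)$ it equals
\[
(3-y)^3\Big[4+\theta-\frac12\Big(\frac{4-y}{3-y}\Big)^3\Big],
\]
where the bracket decreases. So $g$ has pattern $(-,+,-)$ and integral $6(1-\theta)>0$. By Lemma \ref{sign}, $g^*$ has the same sign as $\Psi^*$, since both vanish at $u_0$. Hence $\langle\Psi,\lambda_1\rangle\ge\theta\langle\Psi,\lambda_0\rangle\ge0$.

\emph{Step 4: $\Psi$ against $\Theta$.} By Step 3 it suffices to show $\langle\Psi,\lambda_3\rangle\ge0$. By \eqref{order}, this follows from $\int_0^\infty\lambda_3W_G\ge0$ with $G=(\Psi^*)_+$.

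The function $(y^2-2)\Psi$ is negative only on $(1,\sqrt2)$ and $(3,5)$. Its total integral is 96, and its integral over $(0,\sqrt2)$ is at least
\[
\frac{48}5-\int_0^{1/2}(72v+144v^2)(1-2v)dv=\frac{51}{10}.
\]
So its primitive is nonnegative, and Lemma \ref{sign} shows that $e^{2u}\Psi^*$ is nonincreasing. The substitution $u=v/(y^2+2)$ then shows that $(y^2+2)^{1+\mu}W_G$ is nondecreasing. We may thus use \eqref{comp} with $k=3$ and $w=(y^2+2)^{-3/2}$, which is convex for $y\ge1$. Bounding $w$ by $w(0)$ on $[0,1]$ and by its chord on $[1,2]$, we get
\[
\int_1^3|\lambda(z)|w(3-z)dz\le\frac{w(0)}4+\frac{9w(1)}{10}+\frac{17w(2)}{20}<0.32<14w(3).
\]
This completes the proof of \eqref{acute}.
\end{Proof}

\subsection{Three and more dimensions}

\begin{Theorem}\label{three}
Let $\mathcal{L}=K(-\Delta)^\mu$, and suppose that $d\ge3$, or that $d=2$ and $\mu\ge1/2$. There is $N_0=N_0(d,\mu)$ such that $H$ has a positive off-diagonal entry, and the DMP fails, whenever $\min_lN_l\ge N_0$.
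\end{Theorem}

\begin{Proof}
Let $\rho=2-\sqrt3$. As $i$ and $N-i$ tend to infinity, the sequence $((M^{-1})_{i,i+k})_k$ tends to $(\sqrt3(-\rho)^{|k|})_k$ in $\ell^1$, by the Neumann series. So $Q_{i,i+k}$ converges, uniformly with two derivatives, to $[L(y-k)+L(y+k)]/2$. Here
\[
L=\sqrt3\sum_{k\in\mathbb{Z}}(-\rho)^{|k|}B(\cdot-k)
\]
is the cardinal cubic spline \cite{S}. Explicitly,
\begin{align*}
L(v)&=1-(3\sqrt3-3)v^2+(3\sqrt3-4)v^3,\\
L(1+v)&=-\sqrt3\rho\,v(1-v)[2-v-\rho(1+v)]
\end{align*}
for $0\le v\le1$, and $L(y+1)=-\rho L(y)$ for $y\ge1$. Put $f(y)=L(y-2)+L(y+2)$ and $F=2L^*$. Consider the entry of $H$ that joins two central nodes at distance $2h$ along an axis. By \eqref{rep}, this entry times $h^{2\mu}$ tends to a negative multiple of
\begin{equation}\label{limit}
\int_0^\infty f^*(u)F(u)^{d-1}u^{d/2+\mu-1}du.
\end{equation}
We show that \eqref{limit} is negative.

The Fourier transform $\hat L=\hat B/\sum_k\hat B(\cdot+2\pi k)$ lies in $[0,1]$, and
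\[
F(u)=\frac1{2\sqrt{\pi u}}\int_{\mathbb{R}}\hat L(\xi)e^{-\xi^2/(4u)}d\xi.
\]
Hence $0<F\le1$ and $\sqrt uF$ increases. The primitive $\int_0^YL$ is increasing and concave on $[0,1]$ and equals $0.4271\ldots$ at $Y=1/2$. For $Y\ge1$ it is at least $\int_0^2L=0.482\ldots$. By Lemma \ref{sign}, part 1 of which needs only integrability,
\begin{equation}\label{Flow}
F(u)\ge0.854\int_{-1/2}^{1/2}e^{-uz^2}dz.
\end{equation}

On $[0,1]$ we have $f=-cy^2(1-y)$ with $c=6\sqrt3\rho^2>0.746$. Let $g=f$ on $[0,1]$ and $g=f_+$ on $(1,\infty)$, so that $f^*\le g^*$. Since $(y^2-1)g\ge0$, the function $e^ug^*$ decreases, and $g^*$ has pattern $(+,-)$. The weight in \eqref{limit} is $F^mu^{1/2}$ times a positive nondecreasing function. Indeed, take $m=2$ and $(\sqrt uF)^{d-3}u^\mu$ if $d\ge3$, and take $m=1$ and $u^{\mu-1/2}$ if $d=2$. It therefore suffices to show $\int_0^\infty g^*F^mu^{1/2}du<0$.

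Use $F^m\le1$ on the positive part of $g$. On the negative part use $F^m\ge F^2$ and \eqref{Flow}, and replace the resulting square by its inscribed disc. This gives
\begin{align*}
\frac1{\Gamma(3/2)}\int_0^\infty g^*F^mu^{1/2}du\le{}&\int_1^\infty f_+y^{-3}dy\\
&-2\pi c\,(0.854)^2\int_0^1y(1-y)\Big(1-\frac{y}{\sqrt{y^2+1/4}}\Big)dy.
\end{align*}
The last integral is $\frac14-\frac{\sqrt5}6+\frac18\ln(2+\sqrt5)>0.0577$, so the subtracted term exceeds $0.197$. On the other hand,
\begin{align*}
\int_1^\infty f_+y^{-3}dy&\le\int_1^3L(y-2)y^{-3}dy+\frac1{64}\int_2^\infty L_++\frac18\int_4^\infty L_+\\
&<0.1879+0.0004+0.0003<0.197.
\end{align*}
This proves the theorem.
\end{Proof}

\subsection{The time-space FE scheme}

With a uniform time step $\tau$, the scheme of \cite{Y} for \eqref{pde}--\eqref{bc} can be written as
\begin{equation}\label{full}
\sum_{k=1}^n\omega_{n-k}(U^k-U^{k-1})+\frac12H(U^n+U^{n-1})=0,
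\end{equation}
where
\[
\omega_m=\sum_{i=0}^s\frac{a_i\tau^{-\alpha_i}}{\Gamma(3-\alpha_i)}\big[(m+1)^{2-\alpha_i}-2m^{2-\alpha_i}+(m-1)_+^{2-\alpha_i}\big].
\]

\begin{Corollary}
If $H$ is of Markov type and $\max_iH_{ii}\le2(\omega_0-\omega_1)$, then \eqref{full} satisfies the DMP. For $\alpha_0>2-\log_23$ and a fixed spatial mesh, this inequality holds for all small $\tau$. If $H$ has a positive off-diagonal entry, the DMP fails for all small $\tau$.
\end{Corollary}

\begin{Proof}
We have $\omega_1\ge\omega_2\ge\cdots>0$. Summation by parts gives
\[
(\omega_0I+H/2)U^n=[(\omega_0-\omega_1)I-H/2]U^{n-1}+\omega_1\bar U,
\]
with $\bar U$ a convex combination of $U^0,\cdots,U^{n-1}$. The bracket and $(\omega_0I+H/2)^{-1}$ are nonnegative. Suppose that $U^k\le\kappa\mathbf{1}$ for $k<n$, with $\kappa\ge0$. Then the right side is at most $\kappa(\omega_0I-H/2)\mathbf{1}\le\kappa(\omega_0I+H/2)\mathbf{1}$, so $U^n\le\kappa\mathbf{1}$. The same applies to $-U$.

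As $\tau\to0$, the leading term of $\omega_0-\omega_1$ is $a_0(3-2^{2-\alpha_0})\tau^{-\alpha_0}/\Gamma(3-\alpha_0)$, which proves the second claim. The third follows from $U^1=[I-H/\omega_0+\mathcal{O}(\omega_0^{-2})]U^0$.
\end{Proof}

\section{Numerical illustrations}

The values below were obtained by evaluating the preceding formulas by hand. They are not used in any proof.

\begin{Example}
Take $d=1$, $\mathcal{L}=(-\Delta)^{0.15}$, $h=1$ and $N=4$. Then
\[
A_h\approx\begin{pmatrix}0.672&0.057&-0.062\\0.057&0.672&0.057\\-0.062&0.057&0.672\end{pmatrix},\quad
H\approx\begin{pmatrix}1.049&-0.190&-0.053\\-0.163&1.103&-0.163\\-0.053&-0.190&1.049\end{pmatrix}.
\]
\end{Example}

No positive combination of $M_h$ and $A_h$ is an M-matrix here, yet $H$ is of Markov type.

\begin{Example}
For the orders $\beta=0.3$ and $\gamma=0.8$ tested in \cite{Y}, $\Phi(\beta)\approx-0.628$ and $\Phi(\gamma)\approx4.76$. Condition \eqref{Pe} is approximately $K_1h\ge7.58K_2$.
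\end{Example}

\begin{Example}
The trapezoidal rule in $\ln u$, applied to \eqref{gauss}, suggests $\beta_2\approx0.13$. Only the enclosure $0<\beta_2<3/8$ has been proved.
\end{Example}

\section{Conclusion}

For a single fractional order, the standard Galerkin method satisfies the maximum principle on all uniform tensor meshes exactly when $d\le2$ and $\mu\le\beta_d$. In one dimension the criterion extends to sums of orders as the inequality $\Phi_h\le0$. In each case a single generator $\Psi$ of the spline cone decides the matter.

These thresholds concern validity on all such meshes, and a particular mesh may tolerate a larger order. For a single order with $d=1$ and $N\ge8$, Corollary \ref{single} limits this margin to less than $0.001$. For $d=2$ and $\beta_2<\mu<1/2$ we have exhibited failure on one mesh only. Nonuniform meshes and simplicial elements in higher dimensions remain open.

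\end{document}
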